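# Beta Shapley at the Interpolation Threshold: Sharp Limits of Noise Reduction for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta Shapley reweights the marginal contributions in Data Shapley to reduce noise. We determine how far reweighting can go for unregularized least squares in a fixed dimension $d\ge2$, with Gaussian label noise, negative population test error as the utility, and a constant score for underdetermined subsets.

For Gaussian inputs, no fixed Beta$(\alpha,\beta)$-Shapley value orders two generic points consistently. If $\beta<d+1/2$, the rescaled difference of their values converges to a difference of independent Lévy variables, and the misranking probability has an arctangent limit. If $\beta>d+1/2$, that probability tends to $1/2$. For separating a clean label from a corrupted label at the same input, tuning $\alpha$ to the sample size $n$ can succeed exactly when $\beta>2d$. We also find the asymptotically optimal error over all binomial-mixture semivalues for corruptions of order $\log n/\sqrt n$.

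Finally, we construct a bounded input distribution in the plane for which every semivalue with nonnegative weights is asymptotically no better than a coin flip at this task. For bounded inputs, we give a nearly matching condition under which some semivalue succeeds.

## 1 Introduction

Data values are mostly used through the order they induce. Points with low values are inspected or removed, and points with high values are kept. A basic requirement is therefore that a good point should be ranked above a bad one once enough other data are available.

Data Shapley (Ghorbani and Zou, 2019) gives equal weight to the marginal contributions at all cardinalities. Kwon and Zou (2022) observed that the signal-to-noise ratio deteriorates at large cardinalities. They introduced Beta$(\alpha,\beta)$-Shapley, found that choices such as $(16,1)$ work well, and asked what the optimal weights are.

We study this question for linear regression, which includes the Gaussian data model of their first signal-to-noise experiment. Here moving weight toward small cardinalities meets a second source of noise. A fit to exactly $d$ points interpolates them, and a few nearly singular subsets dominate the average over all subsets of that size. This noise grows with $n$. Successful weights must avoid both sources, and we show when that is possible.

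**Our contributions.** In the setting of Section 2, we treat three increasingly large classes of weights.

1. *Fixed Beta weights, Gaussian inputs.* We derive the limit law of the difference between two values for every $(\alpha,\beta)$. No choice ranks consistently (Theorem 1).
2. *Binomial mixtures depending on $n$, Gaussian inputs.* We characterize the mixtures that separate a clean and a corrupted label at the same input, and determine their best asymptotic error, including the constant (Theorem 2).
3. *Arbitrary nonnegative weights, bounded inputs.* We construct one regression problem on which all weights fail at that task. A positive result shows that the construction is nearly as mild as possible (Theorem 3).

**Related works.** The closest work is Kwon, Rivas and Zou (2021). They compute the expected Shapley value for Gaussian least squares after setting the utility to zero below a cutoff of at least $d+3$ points. We study the distribution of the values and the cardinalities that this cutoff removes. Theorem 3 shows that for other inputs no choice of cardinalities suffices.

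Wu et al. (2024) study asymptotic normality for bounded, deletion-stable utilities, and Tamine et al. (2026) give Shapley asymptotics for smooth utilities. Least squares near interpolation has neither property. Diehl and Wilson (2025) show that semivalues are sensitive to how the utility is specified, whereas we fix the utility and resample the data.

The heavy tail of a single least-squares fit is known; see Zhu and Lu (2026). Stable limits of U-statistics were studied by Dabrowski et al. (2002), and mixed Gaussian and Poisson limits by Bourguin and Peccati (2014). We prove the joint limit we need by combining the local dependence argument of Chen (1975) with the differential equation method of Tikhomirov (1980).

## 2 Preliminaries

Fix $d\ge2$ and put $m=d-1$. Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d., with $Y_i=X_i^\top\theta+\varepsilon_i$ and $\varepsilon_i\sim\mathcal N(0,1)$ independent of $X_i$. The inputs have a density on $\mathbb R^d$ and are normalized so that $\mathbb E X_iX_i^\top=I_d$. *Gaussian inputs* means $X_i\sim\mathcal N(0,I_d)$.

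If the inputs in $S$ span $\mathbb R^d$, let $\hat\theta_S$ be the least-squares estimator and let $U(S)=-1-\|\hat\theta_S-\theta\|^2$ be its negative population test error. Otherwise let $U(S)=U(\emptyset)$.

We value two deterministic points
$$z_1=(x_1,\;x_1^\top\theta+e_1),\qquad z_2=(x_2,\;x_2^\top\theta+e_2),\qquad x_1,x_2\neq0,$$
in the dataset $\{z_1,z_2,Z_1,\dots,Z_n\}$. The marginal contribution $\Delta_j(z)$ is the average of $U(S\cup\{z\})-U(S)$ over all sets $S$ of $j-1$ other points.

**Definition 1 (Semivalue and ranking error).** A semivalue is $\psi=\sum_{j=1}^{n+2}p_j\Delta_j$, with $p_j\ge0$ and $\sum_jp_j=1$. We write
$$D_n=\psi(z_1)-\psi(z_2),\qquad \mathrm{Err}_n(\psi)=\mathbb P(D_n\le0).$$
It is a *binomial mixture* if $p_j=\int\binom{n+1}{j-1}t^{j-1}(1-t)^{n+2-j}\,d\xi(t)$ for a probability measure $\xi$ on $[0,1]$.

Binomial mixtures are the family of Dubey, Neyman and Weber (1981), from which Kwon and Zou derive their method. Beta$(\alpha,\beta)$-Shapley has $d\xi\propto t^{\beta-1}(1-t)^{\alpha-1}dt$, and Data Shapley is the case $\alpha=\beta=1$. Point masses give leave-one-out, Data Banzhaf (Wang and Jia, 2023) and weighted Banzhaf values (Li and Yu, 2023).

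For $R\subseteq[n]$ with $|R|\ge m$, let $L_R(z)=\|\hat\theta_S-\theta\|^2$ for $S=\{Z_i:i\in R\}\cup\{z\}$. Write $\langle F\rangle_k$ for the average of $F_R$ over $|R|=k$. Cancelling the subsets that contain both or neither of $z_1,z_2$ gives the standard identity (see Wang and Jia, 2023)
$$D_n=\langle L(z_2)-L(z_1)\rangle,\qquad \langle F\rangle:=\sum_{k=m}^nq_k\langle F\rangle_k, \tag{1}$$
where
$$q_k=\frac{n+1-k}{n+1}\,p_{k+1}+\frac{k+1}{n+1}\,p_{k+2}.$$
The numbers $q_0,\dots,q_n$ sum to one. For a binomial mixture, $q_k=\int\binom nkt^k(1-t)^{n-k}d\xi(t)$.

Our analysis uses $N=\binom nm$ and three scales:
$$a_n=Nq_m,\qquad b_n=\frac1{\sqrt n}\sum_{k\ge m}\frac{q_k}{k},\qquad s_n=\sum_{k\ge m}\frac{q_k}{k^2}. \tag{2}$$
For Gaussian inputs and binomial mixtures, $a_n$ will measure the noise from interpolating subsets, $b_n$ the Gaussian sampling noise, and $s_n$ the signal.

## 3 Theoretical analysis of Beta Shapley

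Suppose that the inputs are Gaussian, $\|x_1\|=\|x_2\|$ and $|e_1|<|e_2|$. Adding $z_1$ then gives a smaller expected loss than adding $z_2$ whenever $|R|\ge m$ and these expectations are finite; see (3) below. One would hope that $\mathrm{Err}_n\to0$. The following theorem shows what happens instead. A *Lévy variable* is a copy of $1/g^2$ with $g\sim\mathcal N(0,1)$.

**Theorem 1 (Limit law of Beta Shapley).** Suppose the inputs are Gaussian, $x_1,x_2$ are linearly independent, and $(e_1,e_2)\ne(0,0)$. Fix $\alpha,\beta>0$ and put $c_i=\sqrt{1+e_i^2/\|x_i\|^2}$. Take independent Lévy variables $\Lambda_1,\Lambda_2$ and an independent $G\sim\mathcal N(0,I_d)$. Define
$$\mathcal S=C_{d,\alpha,\beta}\,(c_2^2\Lambda_2-c_1^2\Lambda_1),$$
where $C_{d,\alpha,\beta}>0$ is given in the proof. For $\beta>1$, define
$$\mathcal G=\frac{2(\alpha+\beta-1)}{\beta-1}\,(e_2x_2-e_1x_1)^\top G.$$
Beta$(\alpha,\beta)$-Shapley satisfies the following.

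(i) If $\beta<d+1/2$, then $n^{\beta-d+1}D_n\Rightarrow\mathcal S$ and
$$\mathrm{Err}_n\to\frac2\pi\arctan\frac{c_1}{c_2}.$$

(ii) If $\beta=d+1/2$, then $n^{3/2}D_n\Rightarrow\mathcal S+\mathcal G$ and $\mathrm{Err}_n$ has a limit in $(0,1)$.

(iii) If $\beta>d+1/2$, then $n^{3/2}D_n\Rightarrow\mathcal G$ and $\mathrm{Err}_n\to1/2$.

The same conclusions hold if underdetermined subsets are scored by their minimum-norm fit.

Theorem 1 concerns exact values, so the failure is not a Monte Carlo error. The limiting error in (i) does not involve $(\alpha,\beta)$. Thus Beta$(16,1)$ and Data Shapley misrank with the same limiting probability.

**Remark 1.** Take $d=10$, as in the regression experiment of Kwon and Zou, with $\|x_1\|^2=\|x_2\|^2=10$ and $e_1=0$. The formula in (i) gives:

| Label error $e_2$, in noise standard deviations | 1 | 3 | 5 | 10 |
|---|---|---|---|---|
| Limiting probability that the corrupted point ranks higher | 0.48 | 0.40 | 0.31 | 0.19 |

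The variance theorem of Kwon and Zou presupposes finite second moments, so it does not apply at the cardinality responsible for (i).

## 4 Limits of optimized weights

We now let the weights depend on $n$ and consider the simplest form of noisy label detection.

**Definition 2 (Label comparison).** In the label comparison at $(x,e)$, we set $x_1=x_2=x\ne0$, $e_1=0$ and $e_2=e\ne0$.

### 4.1 Binomial mixtures

We exclude $\xi=\delta_0$, for which $D_n=0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Optimal binomial mixtures).** Suppose the inputs are Gaussian, and consider the label comparison at a fixed $x$.

(i) For fixed $e$, a sequence of binomial mixtures has $\mathrm{Err}_n\to0$ if and only if $a_n+b_n=o(s_n)$.

(ii) For fixed $e$ and $\beta$, there is a sequence $\alpha_n>0$ for which Beta$(\alpha_n,\beta)$-Shapley has $\mathrm{Err}_n\to0$ if and only if $\beta>2d$.

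(iii) If $e=\tau\log n/\sqrt n$ with fixed $\tau>0$, then
$$\lim_{n\to\infty}\ \inf_{\xi}\ \mathrm{Err}_n=\Phi\left(-\frac{\tau\|x\|}{2d-1}\right).$$
The limit is attained by the point mass at $t=\big((d-\tfrac12)\log n+\sqrt{\log n}\big)/n$, and also by Beta$(\alpha_n,\beta_n)$-Shapley for suitable $\alpha_n,\beta_n$.

By (ii), the family Beta$(\alpha,1)$ cannot be repaired by tuning $\alpha$. By (iii), tuning both parameters is asymptotically as good as optimizing over all mixing measures, and it suffices to concentrate on about $(d-\frac12)\log n$ points.

**Remark 2.** The factor $\log n$ is a cost of the mixture form, which always leaks some weight to cardinality $d$ when it concentrates on small subsets. For $\psi=\Delta_j$ with a sufficiently large fixed $j$, the proof of Lemma 3 gives $D_n=e^2(c+o_p(1))+O_p(|e|/\sqrt n)$ with $c>0$. This semivalue succeeds whenever $\sqrt n|e|\to\infty$.

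### 4.2 Arbitrary semivalues

Remark 2 suggests simply avoiding the unstable cardinalities. Whether this is possible depends on the small-ball function
$$Q(u)=\sup_{\|v\|=1}\mathbb P\big(|v^\top X_1|\le\exp(-u)\big).$$

**Theorem 3 (When some semivalue succeeds).** Consider the label comparison at fixed $(x,e)$, and take infima over all semivalues in Definition 1.

(i) If the inputs are bounded and $Q(u)=o(\log u/u)$ as $u\to\infty$, then $\inf_\psi\mathrm{Err}_n(\psi)\to0$.

(ii) For every $\gamma>1$, there is a bounded input distribution on $\mathbb R^2$, with a density and with $Q(u)=O((\log u)^\gamma/u)$, such that
$$\inf_\psi\mathrm{Err}_n(\psi)\to\frac12$$
for every $e\neq0$ and every $x$ outside two lines through the origin.

The distribution in (ii) does not depend on $n$. The model is correctly specified, and least squares on the full sample is $\sqrt n$-consistent, so its residuals identify the corrupted label with probability tending to one. Nevertheless, nearly singular subsets dominate all cardinalities from 2 to slightly beyond $\sqrt n$, and sampling noise dominates all larger ones. The proof also covers weights chosen after seeing every input.

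## 5 Concluding remarks

For least squares, useful cardinalities lie between two sources of noise. With Gaussian inputs, fixed Beta weights miss this window and tuned Beta weights reach it at a logarithmic cost. For some bounded inputs the window is empty.

These results use an unregularized learner and an unbounded loss. They make no claim about classification accuracy, on which Beta Shapley was mainly evaluated. Theorems 2 and 3 also use the constant score for underdetermined subsets, and we do not cover signed weights. It would be interesting to know how much regularization is needed to remove the Lévy limit.

## Appendix A: Auxiliary results

Constants $c,C>0$ may change between occurrences. They do not depend on $n$ or on weights that are being optimized.

Let $X_R$ be the matrix with rows $X_i^\top$, $i\in R$. For $z=(x,x^\top\theta+e)$, put $r=\|x\|$, $W=X_R^\top X_R$ and $M=W+xx^\top$. Then
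$$L_R(z)=A_R+2eV_R+e^2B_R, \tag{3}$$
where
$$A_R=\|M^{-1}X_R^\top\varepsilon_R\|^2,\qquad V_R=x^\top M^{-2}X_R^\top\varepsilon_R,\qquad B_R=\|M^{-1}x\|^2.$$
We also write $G_n=n^{-1/2}\sum_{i=1}^nX_i\varepsilon_i$ and $\lambda_R=\lambda_{\min}(W)$. We use four standard facts.

- **(F1)** If $W$ is a $p\times p$ standard Wishart matrix with $k\ge p$ degrees of freedom and $\|v\|=1$, then $1/(v^\top W^{-1}v)\sim\chi^2_{k-p+1}$ (Muirhead, 1982).
- **(F2)** For a symmetric square-integrable kernel, $\mathrm{Var}\langle F\rangle_k\le(k/n)\mathrm{Var}(F_R)$ (Hoeffding, 1948).
- **(F3)** If $A$ has full row rank, then $\mathrm{tr}(AA^\top)^{-1}=\sum_l d_l^{-2}$, where $d_l$ is the distance from row $l$ to the span of the other rows (Tao, Vu and Krishnapur, 2010).
- **(F4)** For bounded inputs with $\mathbb EX_iX_i^\top=I_d$ and $|R|=k$, $\mathbb P(\lambda_R\le k/2)\le d\exp(-ck)$ (Tropp, 2012).

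In the rest of Appendix A the inputs are Gaussian.

### A.1 Interpolating subsets

Let $|R|=m$. Let $\nu$ be a unit vector spanning $\ker X_R$, and put $\delta=X_R^\top(X_RX_R^\top)^{-1}\varepsilon_R$. Solving the interpolation equations gives
$$L_R(z)=\|\delta\|^2+\frac{(e-x^\top\delta)^2}{(x^\top\nu)^2}. \tag{4}$$

Call $H_R=f(u^\top\delta)/(u^\top\nu)^2$ *admissible* if $\|u\|=1$ and $f$ is continuous with $0\le f(s)\le C(1+s^2)$. Let $T$ have density $\frac12(1+s^2)^{-3/2}$, and set
$$c(H)=\mathbb E\sqrt{f(T)},\qquad \kappa=\frac{2\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$
Call two admissible kernels $H,H'$ *separated* if either $u,u'$ are linearly independent, or $u=u'$ and $ff'=0$.

**Lemma 1.** Let $H,H'$ be admissible.

(a) $\sqrt t\,\mathbb P(H_R>t)$ is bounded and tends to $\kappa c(H)$ as $t\to\infty$.

(b) If $H,H'$ are separated, then $\mathbb P(H_R>t,\ H'_R>t)=o(t^{-1/2})$.

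(c) If $R\ne R'$ and $R\cap R'\neq\emptyset$, then
$$\mathbb E\big[\min(1,H_R/N^2)\min(1,H'_{R'}/N^2)\big]\le CN^{-2}\log N.$$

*Proof.* (a) The joint law of the line $\mathbb R\nu$ and the vector $\delta\perp\nu$ is orthogonally invariant, so it is determined by the law of $\|\delta\|$. By (F1), $\|\delta\|^2$ is a ratio of independent $\chi^2_m$ and $\chi^2_2$ variables. We may therefore take $\nu$ uniform on the sphere and $\delta=(I-\nu\nu^\top)g/\chi$, with $\nu$, $g\sim\mathcal N(0,I_d)$ and $\chi^2\sim\chi^2_2$ independent.

With $\omega=u^\top\nu$, this gives $u^\top\delta=\sqrt{1-\omega^2}\,T$, where $T$ is independent of $\omega$. The ratio $\mathbb P(|\omega|\le s)/s$ is bounded and tends to $\kappa$ as $s\to0$. Hence $\sqrt t\,\mathbb P(H_R>t\mid T)$ is at most $C(1+|T|)$ and tends to $\kappa\sqrt{f(T)}$. Dominated convergence proves (a).

(b) If $u=u'$ and $ff'=0$, the event is empty. Otherwise it forces both $|u^\top\nu|$ and $|u'^\top\nu|$ to be at most $C(1+\|\delta\|)/\sqrt t$. The probability that both are at most $s$ is bounded by $Cs$. It is $o(s)$ as $s\to0$, because the projection of $\nu$ on a fixed plane must then have length $O(s)$. Since $\|\delta\|$ is integrable and independent of $\nu$, dominated convergence applies.

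(c) Here $d\ge3$. By (4), $H_R\le C(L_R(z_+)+L_R(z_-))$, where $z_\pm$ have input $u$ and residual $\pm1$. Fix one such point $z$, and put $w=(u,\pm1)$ and $w_i=(X_i,\varepsilon_i)$ in $\mathbb R^{d+1}$. The hyperplane spanned by $w$ and the $w_i$, $i\in R$, has normal $(\hat\theta-\theta,-1)$. The last coordinate of its unit normal therefore has square $1/(1+L_R(z))$.

Condition on $m-1$ of the $w_i$. The orthogonal complement of these vectors and $w$ is a plane $\Pi$, and the normal has a uniform direction in $\Pi$. If $\rho$ is the length of the projection of the last basis vector on $\Pi$, the conditional probability of $L_R(z)>t$ is at most $1/(\rho\sqrt t)$. So the conditional expectation of $\min(1,L_R(z)/N^2)$ is at most $\min(1,2/(\rho N))$.

The plane $\Pi$ is uniform in $w^\perp$, so $2\rho^2\sim\mathrm{Beta}(1,(d-2)/2)$ and $\mathbb P(\rho\le s)\le Cs^2$. The conditional expectation thus has second moment at most $CN^{-2}\log N$. Finally, the two factors in (c) are independent given the points in $R\cap R'$, of which there are at most $m-1$. The Cauchy–Schwarz and Jensen inequalities finish the proof. ∎

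**Lemma 2.** If $H,H'$ are separated and $\sigma=\pi\kappa^2/2$, then
$$\big(\langle H\rangle_m/N,\ \langle H'\rangle_m/N,\ G_n\big)\Rightarrow\big(\sigma c(H)^2\Lambda,\ \sigma c(H')^2\Lambda',\ G\big),$$
where the Lévy variables $\Lambda,\Lambda'$ and $G\sim\mathcal N(0,I_d)$ are independent.

*Proof.* Fix $y,y'\ge0$ and $\zeta\in\mathbb R^d$. Put
$$J_R=\frac{yH_R+y'H'_R}{N^2},\qquad J=\sum_{|R|=m}J_R,\qquad F_n(s)=\mathbb E\exp(-sJ+\mathrm i\zeta^\top G_n).$$

[Step 1] By Lemma 1(a) and (b), $N\mathbb P(J_R>t)\le Ct^{-1/2}$ and
$$N\mathbb P(J_R>t)\to Kt^{-1/2},\qquad K=\kappa\big(c(H)\sqrt y+c(H')\sqrt{y'}\big).$$
Integration by parts shows that $\mu_n(s):=N\mathbb E[J_R\exp(-sJ_R)]$ satisfies
$$\mu_n(s)\le Cs^{-1/2},\qquad \mu_n(s)\to\tfrac12K\sqrt{\pi/s}.$$

[Step 2] Fix $s\in(0,1]$ and a set $R$. By symmetry,
$$F_n'(s)=-N\mathbb E\big[J_R\exp(-sJ+\mathrm i\zeta^\top G_n)\big].$$
Let $J^\circ$ be the sum of $J_{R'}$ over $R'$ disjoint from $R$. Let $G^\circ$ be $G_n$ with the terms indexed by $R$ deleted. At most $m^2N/n$ sets $R'$ meet $R$.

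Replacing $J$ by $J_R+J^\circ$ in the last display changes it by $O(\log n/(sn))$. This follows from Lemma 1(c) and the bound $J_R\exp(-sJ_R)\le\min(1,J_R)/s$.

Next, replacing $G_n$ by $G^\circ$ costs $O(\mu_n(s)/\sqrt n)$. Indeed, $\|G_n-G^\circ\|\le n^{-1/2}\sum_{i\in R}\|w_i\|^2$, while $J_R$ depends only on the directions of the Gaussian vectors $w_i$, which are independent of their lengths.

By independence, the resulting expression is $-\mu_n(s)\,\mathbb E\exp(-sJ^\circ+\mathrm i\zeta^\top G^\circ)$. Since $\mathbb E\min(1,J_{R'})\le C/N$, the last expectation differs from $F_n(s)$ by $O(n^{-1/2})$.

[Step 3] We have shown that $F_n'+\mu_nF_n\to0$ pointwise on $(0,1]$. Its absolute value is at most $2\mu_n(s)\le Cs^{-1/2}$. Solving the differential equation and using dominated convergence gives
$$F_n(1)=F_n(0)\exp\Big(-\int_0^1\mu_n\Big)+o(1)\to\exp\big(-\|\zeta\|^2/2-K\sqrt\pi\big).$$
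Since $\mathbb E\exp(-y\Lambda)=\exp(-\sqrt{2y})$, this is the Laplace–Fourier transform of the claimed limit. ∎

### A.2 The remaining cardinalities

Write $\langle F\rangle'=\sum_{k\ge d}q_k\langle F\rangle_k$. Let $q_k(t),a(t),b(t),s(t)$ denote the weights and the scales (2) for $\xi=\delta_t$. Their counterparts for a general $\xi$ are obtained by integration.

**Lemma 3.** For any sequence of binomial mixtures and fixed nonzero $x,x_1,x_2$,
$$\begin{aligned}
\langle V\rangle'&=b_n\,x^\top G_n+o_p(a_n+b_n),\\
\langle B\rangle'&=r^2s_n+o_p(a_n+b_n+s_n),\\
\langle A(x_2)-A(x_1)\rangle'&=O_p(s_n)+o_p(a_n+b_n).
\end{aligned}$$

*Proof.* [Step 1] We first show that, for each fixed $k\ge m$,
$$n^{1/4}q_k=o(a_n+b_n). \tag{5}$$
If $nt\le\log^2n$, then $q_k(t)\le(2\log^2n)^{k-m}a(t)/N$, and $N\ge n$. If $nt>\log^2n$, then $q_k(t)\le n^k\exp(-\frac12\log^2n)$, while $b(t)\ge n^{-3/2}/2$ for large $n$. Integrating over $t$ gives (5).

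[Step 2] Fix $k\ge d$. We have $A_R\le\|\varepsilon_R\|^2\,\mathrm{tr}M^{-1}$, $B_R\le\mathrm{tr}M^{-1}$ and $|V_R|\le A_R+B_R$. Rotate $x$ to the first axis and partition $W$ into blocks of sizes $1$ and $d-1$. The Schur complement formula and $W_{21}W_{12}\preceq W_{11}W_{22}$ give
$$\mathrm{tr}M^{-1}\le r^{-2}+(1+W_{11}/r^2)\,\mathrm{tr}W_{22}^{-1}.$$
The blocks $W_{11}$ and $W_{22}$ are independent. By (F1), the diagonal entries of $W_{22}^{-1}$ are reciprocals of $\chi^2_{k-d+2}$ variables. Thus $A_R,V_R,B_R$ have finite absolute moments of every order $p\in(0,1)$.

For any such kernel, $\mathbb E|\langle F\rangle_k|^p\le\binom nk^{1-p}\mathbb E|F_R|^p$. Taking $p$ close to $1$ gives $\langle F\rangle_k=O_p(n^{1/4})$. By (5), each fixed $k\ge d$ contributes $o_p(a_n+b_n)$.

[Step 3] Let $k\ge k_0$, with $k_0$ sufficiently large in terms of $d$. By (F1) and Gaussian moment bounds, the following hold in $L^p$ for any prescribed $p$:
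$$\|M^{-1}\|\le\|W^{-1}\|=O(k^{-1}),\qquad \|M-kI\|+\|X_R^\top\varepsilon_R\|=O(k^{1/2}).$$
Hölder's inequality gives $M^{-2}=k^{-2}I+O(k^{-5/2})$. With $\delta_R=W^{-1}X_R^\top\varepsilon_R$, we also have $M^{-1}X_R^\top\varepsilon_R=\delta_R-M^{-1}xx^\top\delta_R$. Therefore, in $L^2$,
$$B_R=\frac{r^2}{k^2}+O(k^{-5/2}),\qquad V_R=\frac{x^\top X_R^\top\varepsilon_R}{k^2}+O(k^{-2}),\qquad A_R=\|\delta_R\|^2+O(k^{-2}).$$
The term $\|\delta_R\|^2$ does not depend on $x$. The remainder in $V_R$ has mean zero, so (F2) yields
$$\langle V\rangle_k=\frac{x^\top G_n}{k\sqrt n}+O(k^{-3/2}n^{-1/2})\quad\text{in }L^2.$$

Now sum with the weights $q_k$. By (5), any fixed number of terms of $b_n$ or $s_n$ is $o(a_n+b_n)$. Splitting at a large fixed $k$ therefore shows that
$$n^{-1/2}\sum_{k\ge m} q_kk^{-3/2}=o(a_n+b_n),\qquad \sum_{k\ge m} q_kk^{-5/2}=o(a_n+b_n+s_n).$$
Together with Step 2, this proves the three expansions. ∎

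## Appendix B: Proofs

### Proof of Theorem 1

[Step 1] By (4), the kernel at $k=m$ in (1) is $H^{(2)}-H^{(1)}$, where $H^{(i)}$ is admissible with $u=x_i/\|x_i\|$ and $f(s)=(e_i/\|x_i\|-s)^2$. These kernels are separated. Direct integration gives $\mathbb E|y-T|=\sqrt{1+y^2}$, so $c(H^{(i)})=c_i$. By (3) and Lemma 3,
$$D_n=a_n\frac{\langle H^{(2)}-H^{(1)}\rangle_m}{N}+2b_n(e_2x_2-e_1x_1)^\top G_n+O_p(s_n)+o_p(a_n+b_n). \tag{6}$$

[Step 2] The weights are
$$q_k=\binom nk\frac{\mathrm{Beta}(k+\beta,\,n-k+\alpha)}{\mathrm{Beta}(\alpha,\beta)}. \tag{7}$$
Stirling's formula gives $q_k\le Cn^{-\beta}k^{\beta-1}$ for $1\le k\le n/2$, and
$$a_n\sim a_*n^{d-1-\beta},\qquad a_*=\frac{\Gamma(d-1+\beta)}{((d-1)!)^2\,\mathrm{Beta}(\alpha,\beta)}.$$
It follows that
$$s_n=O(n^{-\beta}\log n+n^{-2}),\qquad cn^{-3/2}\le b_n\le C(n^{-\beta-1/2}\log n+n^{-3/2}).$$
In particular, $s_n=o(a_n+b_n)$. For $t>0$, the quantity $n^{3/2}b(t)$ is at most $2/t$ and tends to $1/t$. So for $\beta>1$,
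$$n^{3/2}b_n\to\int t^{-1}d\xi(t)=\frac{\alpha+\beta-1}{\beta-1}.$$

Thus $b_n=o(a_n)$ in case (i), both are of order $n^{-3/2}$ in case (ii), and $a_n=o(b_n)$ in case (iii). Lemma 2 and (6) give the three limit laws, with $C_{d,\alpha,\beta}=\sigma a_*$.

All three limits are continuous with full support. Writing $\Lambda_i=g_i^{-2}$, we get
$$\mathbb P(\mathcal S\le0)=\mathbb P\big(|g_1/g_2|\le c_1/c_2\big)=\frac2\pi\arctan\frac{c_1}{c_2}.$$

[Step 3] Minimum-norm fitting adds the terms $k\le d-2$ to (1), each with weight $O(n^{-\beta})$. By (F3), their losses are at most $\|\theta\|^2+(e^2+\|\varepsilon_R\|^2)\sum_ld_l^{-2}$. For a random row, $d_l^2\sim\chi^2_{d-k}$. For the fixed row, $d_l^2/r^2\sim\mathrm{Beta}((d-k)/2,k/2)$, or $d_l=r$ if $k=0$.

Since $d-k\ge2$, the losses have all moments of order $p\in(0,1)$. As in Step 2 of Lemma 3, the added terms are $O_p(n^{1/4-\beta})=o_p(a_n)$. ∎

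### Proof of Theorem 2

For the label comparison, $D_n=e^2\langle B\rangle+2e\langle V\rangle$.

[Step 1] We prove (i). By (4), the kernel at $k=m$ corresponds to $u=x/r$ and the nonconstant affine function $f(s)=(e/r)^2-2(e/r)s$. Apply Lemma 2 to its positive and negative parts. Together with Lemma 3, this gives
$$D_n=e^2r^2s_n(1+o_p(1))+a_nS_n+2eb_n\,x^\top G_n+o_p(a_n+b_n).$$
Here $S_n$ and $G_n$ have independent limits, and the limit of $S_n$ is unbounded below.

If $a_n+b_n=o(s_n)$, then $D_n>0$ with probability tending to one. Otherwise, $(a_n,b_n,s_n)/(a_n+b_n)$ has a finite limit along some subsequence. Along it, $D_n/(a_n+b_n)$ converges in distribution to a variable that is unbounded below, so $\mathrm{Err}_n\not\to0$.

[Step 2] We prove (ii). Suppose first that $\beta\le2d$. By (7), for large $n$, every $\alpha>0$ and $k\le\sqrt n$,
$$\frac{q_{k+1}}{q_k}=\frac{k+\beta}{k+1}\cdot\frac{n-k}{n-k-1+\alpha}\le\frac{k+\beta}{k+1}\Big(1+\frac2n\Big).$$
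Hence $q_k\le Cq_mk^{\beta-1}$ for $m\le k\le\sqrt n$, uniformly in $\alpha$. Splitting $s_n$ at $\sqrt n$ gives
$$s_n\le Cq_m\sum_{k\le\sqrt n}k^{2d-3}+b_n\le Ca_n+b_n.$$
So the criterion in (i) fails.

Now suppose $\beta>2d$. Choose $\eta$ with $(d-1)/(\beta-2)<\eta<1/2$, and put $\alpha_n=n^{1-\eta}$. Under the distribution $(q_k)$, the variable $k/n^\eta$ converges to a Gamma$(\beta)$ variable, so $s_n\ge cn^{-2\eta}$. The bound $n^{3/2}b(t)\le2/t$ gives $b_n=O(n^{-1/2-\eta})$, and (7) gives $a_n=O(n^{d-1-\beta\eta})$. Both are $o(s_n)$.

[Step 3] Put $h=(d-\frac12)\log n$. We claim that, uniformly in $\xi$,
$$\frac{h\,s_n}{\sqrt n}\le b_n+o(a_n+b_n). \tag{8}$$
Fix $\eta\in(0,1)$. If $nt\le(1-\eta)h$, then for large $n$,
$$s(t)\le\sum_{k\ge m}q_k(t)\le Nt^m\le2q_m(t)\,n^{(1-\eta)(d-1/2)}.$$
Thus $hs(t)/\sqrt n\le o(1)\,a(t)$, uniformly in this range.

If $nt>(1-\eta)h$, binomial concentration gives $s(t)\sim(nt)^{-2}$ and $\sqrt n\,b(t)\sim(nt)^{-1}$, uniformly. Thus $hs(t)/\sqrt n\le(1+o(1))\,b(t)/(1-\eta)$. Integrating over $t$ and letting $\eta\downarrow0$ proves (8).

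[Step 4] Let $e=\tau\log n/\sqrt n$. At $k=m$, (4) gives $B_R=(x^\top\nu)^{-2}$ and $V_R=-x^\top\delta/(x^\top\nu)^2$. By Lemma 2, $eq_m\langle B\rangle_m=o_p(a_n+b_n)$. The same lemma shows that $S_n=\langle V\rangle_m/N$ has a continuous symmetric limit $S$, independent of the limit of $G_n$. By Lemma 3,
$$\frac{D_n}{2e}=\frac{er^2s_n}{2}(1+o_p(1))+a_nS_n+b_n\,x^\top G_n+o_p(a_n+b_n). \tag{9}$$

Take any sequence of mixtures, and any subsequence along which $(a_n,b_n)/(a_n+b_n)\to(a,b)$. By (8) and (9), along that subsequence,
$$\liminf\mathrm{Err}_n\ge\mathbb P\Big(aS+brg<-\frac{b\tau r^2}{2d-1}\Big)\ge\Phi\Big(-\frac{\tau r}{2d-1}\Big),$$
where $g\sim\mathcal N(0,1)$ is independent of $S$. If $b=0$, the middle probability is $1/2$. If $b>0$, the last inequality holds because $aS+brg$ is symmetric, and shifting a centered Gaussian cannot increase its mass on a centered interval. This proves the lower bound in (iii).

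For the point mass with $nt=h+\sqrt{\log n}$, we have $s_n\sim h^{-2}$, $b_n\sim1/(h\sqrt n)$ and
$$a_n\le Ch^mn^{-1/2}\exp(-\sqrt{\log n})=o(b_n).$$
By (9), $D_n/(2eb_n)\Rightarrow\tau r^2/(2d-1)+rg$, which attains the bound.

Finally, for each $n$, a sufficiently concentrated Beta distribution with mean $t$ has every $q_k$ within a factor $1+1/n$ of $q_k(t)$. The same asymptotics then hold for it. ∎

### Proof of Theorem 3

Define $\ell_R\in\mathbb R^n$ by $(\ell_R)_i=\mathbf 1(i\in R)\,X_i^\top M^{-2}x$, and put $\ell=\langle\ell_R\rangle$. Then $D_n=e^2\langle B\rangle+2e\,\ell^\top\varepsilon$.

If $\sum_{k\ge m}q_k=0$, the error is one. Otherwise, conditioning on the inputs gives
$$\mathrm{Err}_n=\mathbb E\,\Phi\Big(-\frac{|e|\langle B\rangle}{2\|\ell\|}\Big). \tag{10}$$
The ratio is unchanged when $q$ is rescaled, so we assume $\sum_{k\ge m}q_k=1$. For bounded inputs and $|R|=k\ge m$ we have $\|M\|\le Ck$, and therefore
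$$B_R\ge c/k^2,\qquad x^\top M^{-1}x\ge c/k. \tag{11}$$

**Part (i).**

[Step 1] For $|R|=k\ge d$, we claim that
$$\mathbb P\big(\lambda_R\le\exp(-2u)/d\big)\le k^mQ(u)^{k-m}. \tag{12}$$
Choose $m$ inputs in $R$ that span the largest $m$-dimensional volume. Append any other input $X_i$, $i\in R$, to form a square matrix $A$. By maximality, $X_i$ has the smallest of the row distances in (F3). Since $A^\top A\preceq W$,
$$\lambda_R^{-1}\le\mathrm{tr}(AA^\top)^{-1}\le d\,d_i^{-2}.$$
On the event in (12), all inputs in $R$ therefore lie within distance $\exp(-u)$ of the hyperplane spanned by some $m$ of them. A union bound and independence prove (12).

[Step 2] Fix $\eta>0$ and let $k\sim\eta\sqrt n$. We show that $\langle\lambda^{-3}\rangle_k\le9k^{-3}$ with probability tending to one.

Put $u_*=\lfloor k\log n/100\rfloor$. The hypothesis gives $Q(u_*)=o(1/k)$, so eventually $Q(u_*)\le k/(9n)$. By (12) and $\binom nk\le(3n/k)^k$, the probability that some $R$ of size $k$ has $\lambda_R\le\exp(-2u_*)/d$ is at most $3^{-k}(9n)^m\to0$.

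Choose an integer $u_0\ge2$ such that $Q(u)\le u^{-1/2}$ for $u\ge u_0$. For large $n$ and $u_0\le u\le u_*$, we have $u/\log u\le k/50$. By (12), the range $\exp(-2u_*)<d\lambda_R\le\exp(-2u_0)$ contributes at most
$$Ck^m\sum_{u=u_0}^{u_*}\exp(6u)\,u^{-k/3}\le Ck^m\sum_{u\ge u_0}u^{-k/5}=o(k^{-3})$$
to $\mathbb E\lambda_R^{-3}$. By (F4), the range $\exp(-2u_0)/d<\lambda_R\le k/2$ also contributes $o(k^{-3})$. When $\lambda_R>k/2$, we have $\lambda_R^{-3}\le8k^{-3}$. Markov's inequality proves the assertion.

[Step 3] Each index belongs to a fraction $k/n$ of the sets of size $k$. Also, $\|\ell_R\|^2\le x^\top M^{-3}x\le r^2\lambda_R^{-3}$. Applying Cauchy–Schwarz in each coordinate gives, with probability tending to one,
$$\|\langle\ell_R\rangle_k\|^2\le\frac kn\big\langle\|\ell_R\|^2\big\rangle_k\le\frac{9r^2}{nk^2}.$$
Take $\psi=\Delta_j$ with $j=\lfloor\eta\sqrt n\rfloor$, so that $q$ is supported on $\{j-2,j-1\}$. By (10) and (11), $\limsup\mathrm{Err}_n\le\Phi(-c|e|/\eta)$, with $c$ independent of $\eta$. Letting $\eta\downarrow0$ proves (i).

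**Part (ii).**

[Step 1] Let $\rho\in(0,1]$ satisfy $\mathbb P(\rho\le\exp(-u))=(\log u)^\gamma/u$ for all large $u$. Let $v\ne0$ be fixed, let $\zeta$ be independent of $\rho$ and uniform on the unit disc, and set
$$X=\rho v+\rho^2\zeta.$$
After the linear normalization to $\mathbb EXX^\top=I_2$, the input has the same form, with $\zeta$ uniform on an ellipse. It is bounded and has a density. Moreover,
$$Q(u)\le\mathbb P\big(\rho\le\exp(-u/4)\big)+C\exp(-u/2)=O\big((\log u)^\gamma/u\big).$$

Fix $x$ that is neither parallel nor orthogonal to $v$. Replacing $x$ by $-x$ does not change (10), so we may choose orthonormal coordinates with $x=(r,0)$ and $v_1,v_2>0$. Choose $\rho_0>0$ so that $\rho_i\le\rho_0$ implies $\rho_iv_l/2\le X_{il}\le2\rho_iv_l$ for $l=1,2$. Call such points *small*.

Put $K=\lfloor\sqrt n\,(\log n)^{(\gamma-1)/3}\rfloor$. With probability tending to one, all three of the following hold.

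- Every point that is not small has $|X_{i2}|\ge n^{-2}$. This holds because the input has a bounded density conditionally on $\rho>\rho_0$.
- At least $K$ points have $\rho_i\le n^{-2K}$. Their number is binomial with mean at least $cn(\log n)^{\gamma-1}/K$, and this mean divided by $K$ tends to infinity.
- For every $k>K$, at most a fraction $n^{-6}$ of the sets of size $k$ have $\lambda_R\le k/2$. This follows from (F4), Markov's inequality and a union bound.

We work on this event. The rest of the argument is deterministic and uniform in $q$.

[Step 2] We control the cardinalities $k\le K$. For every nonempty $R$,
$$|W_{12}|\le Cn^2W_{22},\qquad r^2W_{22}\le\det M\le CnW_{22},\qquad r^2\le\mathrm{tr}M\le Cn.$$
Inverting the $2\times2$ matrix $M$ gives
$$B_R=\frac{r^2(W_{22}^2+W_{12}^2)}{(\det M)^2}\le Cn^4$$
and
$$\sum_i(\ell_R)_i=\frac{B_R}{r}\sum_{i\in R}X_{i1}-\frac{rW_{12}\,\mathrm{tr}M}{(\det M)^2}\sum_{i\in R}X_{i2}.$$
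The first term on the right is at most $Cn^5$. For the second there are two cases.

- If $R$ contains a point that is not small, then $W_{22}\ge n^{-4}$. Using $|\sum_{i\in R}X_{i2}|\le\sqrt{nW_{22}}$, the second term has absolute value at most $Cn^6$.
- If all points in $R$ are small, then $W_{12}\ge cW_{22}$ and $\sum_{i\in R}X_{i2}\ge\sqrt{W_{22}}$. The subtracted quantity is then positive and at least $cn^{-2}W_{22}^{-1/2}$.

For each $1\le k\le K$, some set of $k$ small points has $W_{22}\le Cn^{1-4K}$. That set has weight at least $n^{-K}$ in $\langle\cdot\rangle_k$. Consequently,
$$\sqrt n\,\|\ell\|\ge-\sum_i\ell_i\ge cn^{K-3}\sum_{k=1}^Kq_k-Cn^6.$$
Together with $B_R\le Cn^4$, this gives, for large $n$,
$$\sum_{k=1}^Kq_k\langle B\rangle_k\le n^{-3}(\|\ell\|+1). \tag{13}$$

[Step 3] For $k>K$, we have $\langle B\rangle_k\le4r^2/k^2+Cn^{-2}\le C/k^2$. Since $W=M-xx^\top$,
$$\langle x^\top M^{-1}x\rangle=\sum_i\ell_i\,x^\top X_i+r^2\langle B\rangle\le C\sqrt n\,\|\ell\|+r^2\langle B\rangle.$$
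By the second bound in (11),
$$\sum_{k>K}q_k\langle B\rangle_k\le\frac CK\langle x^\top M^{-1}x\rangle\le\frac CK\big(\sqrt n\,\|\ell\|+\langle B\rangle\big). \tag{14}$$

Add (13) and (14). By (11), $\langle B\rangle\ge cn^{-2}$, so the terms $n^{-3}$ and $C\langle B\rangle/K$ can be absorbed into the left side. We obtain
$$\frac{\langle B\rangle}{\|\ell\|}\le\frac{C\sqrt n}{K}\to0$$
simultaneously for all weights. By (10), $\inf_\psi\mathrm{Err}_n(\psi)\to1/2$. ∎
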